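# Lower and Upper Bounds on ε-Approximate Networks for Geometric Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For point sets A, B ⊂ ℝ^d of size n, an ε-approximate network is a weighted graph, with arbitrary auxiliary vertices, that preserves the Euclidean distances from A to B within a factor 1+ε. The quad-tree distance of Sharathkumar and Agarwal is a randomized network of this kind. It is *oblivious*: its paths are fixed before the input is seen. We study how sparse such networks can be for fixed d.

If n, and in the oblivious case the underlying grid, is large enough in terms of ε, we show that oblivious schemes need Ω(n/ε^{d(d−1)/(3d−1)}) edges and that arbitrary networks need Ω(n/ε^{d/16−O(√d)}) edges. We also construct, for every input and every constant δ > 0, a network with O(n/ε^{d/4+δ}) edges. This is below the lower bound for Euclidean Steiner spanners when d ≥ 3, and below the oblivious bound when d ≥ 4.

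**Categories and Subject Descriptors:** F.2.2, G.2.2

**General Terms:** Algorithms, Theory

**Keywords:** Matching, spanners, lower bounds, catalytic computation

## 1. INTRODUCTION

Let A, B ⊂ ℝ^d with |A| = |B| = n, and let ‖ab‖ denote Euclidean distance. A *network* for A, B is a directed graph with real edge costs that has a source for each a ∈ A and a sink for each b ∈ B, and in which every walk from a to b costs at least ‖ab‖. Its other vertices need not be points of ℝ^d. The network is *ε-approximate* if every pair (a,b) has a path of cost at most (1+ε)‖ab‖. A minimum-cost flow in such a network yields an ε-approximate matching. The *size* of a network is its number of edges.

An *ε-approximate oblivious scheme* on the grid [Δ]^d is a random network for [Δ]^d, [Δ]^d, together with a path π(a,b) for every pair, of expected cost at most (1+ε)‖ab‖. Its size on an input A, B is the number of edges in the union of the paths π(a,b) over A × B.

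In this paper, we bound the size of networks and of oblivious schemes. Throughout, d ≥ 2 is fixed and ε is sufficiently small.

**Previous work.** Sharathkumar and Agarwal [15] compute an ε-approximate matching in O(n poly(log n, 1/ε)) time. They measure the distance from a to b through the centers a_□, b_□ of two sub-cells of a randomly shifted quad-tree. The paths a → a_□ → b_□ → b form an oblivious scheme of size n(log Δ/ε)^{O(d)}. They remark that a better choice of sub-cells lowers the exponent, and one may ask how far such changes can go. Since minimum-cost flows with polynomially bounded integer data can now be computed in almost-linear time [8], size is the main measure of such a reduction. See [1] for a deterministic near-linear algorithm.

When all vertices lie in ℝ^d and costs are Euclidean lengths, Le and Solomon [13] obtain size O(n/ε^{(d−1)/2}) up to logarithmic factors. Bhore and Tóth [5] show that this exponent is optimal. Their proof uses the directions of the edges, so it does not apply to abstract vertices. In high dimensions, Andoni and Zhang [2] show that abstract vertices give subquadratic networks. Jayaram *et al.* [11] prove an upper bound of Õ(n^{2−Ω(ε)}) and a lower bound of Ω̃(n^{2−O(ε)}) there. These results concern a dimension that grows with n.

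**Our results.** The first two theorems are lower bounds. Neither restricts the number of edges on a path.

**THEOREM 1.** *Let k, r be integers with 1 ≤ r < k/2 and k(k+1)/2 ≤ d. For every n ≥ ε^{−kr/4}, there are A, B ⊂ ℝ^d of size n for which every ε-approximate network has size Ω(nε^{−r(k−2r)/4}/log²(1/ε)).*

A polynomial dependence on 1/ε is thus unavoidable for d ≥ 6. Taking k maximal and r ≈ k/4 gives the exponent d/16 − O(√d).

**THEOREM 2.** *Let γ = d(d−1)/(3d−1), n ≥ ε^{−γ}, and Δ ≥ Cn^{1/d}/ε for a large constant C. There is a distribution on pairs of n-point subsets of [Δ]^d on which every ε-approximate oblivious scheme has expected size Ω(n/ε^γ).*

Hence no input-independent choice of sub-cells or portals brings the exponent below γ. This is 2/5 in the plane and about d/3 in general. The next theorem shows that a network tailored to its input does better for every d ≥ 4.

**THEOREM 3.** *Let δ > 0 be a constant. For every set P of n points in ℝ^d, there is an undirected graph on a superset of P, with nonnegative costs and O(n/ε^{d/4+δ}) edges, in which the distance between any a, b ∈ P lies between ‖ab‖ and (1+ε)‖ab‖.*

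Taking P = A ∪ B gives an ε-approximate network. All three theorems concern size. They are not statements about running time.

The proofs rest on three ideas.

- Squared inner products turn near-orthogonality into near-minimum distance, as in Erickson's lifting of incidence problems [10]. We obtain many nearly closest pairs with no large biclique, and count edges as Nechiporuk [14] does for rectifier networks (Section 2).
- Few sources can send a wide range of paths through a common vertex. We quantify this with polar volumes, a tool used for polytope approximation in [3] (Section 3).
- The edges of one small network can be shared by many cells of a grid, even if each cell needs different costs. A path looks up its own cost by polynomial interpolation along a line [4]. It does so in memory that is already full, following the catalytic technique of Buhrman *et al.* [6] and Cook and Mertz [9] (Sections 4, 5).

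## 2. ARBITRARY NETWORKS

In this section we prove Theorem 1. Both lower bounds use the following observation.

**LEMMA 1.** *If a path from a to b of cost at most ‖ab‖+η and a path from a′ to b′ of cost at most ‖a′b′‖+η share a vertex, then ‖ab′‖+‖a′b‖ ≤ ‖ab‖+‖a′b′‖+2η.*

PROOF. Exchange the portions of the two paths after the common vertex. ∎

In particular, suppose translates of an instance of diameter O(1) are placed a large constant apart. Then near-shortest paths of different translates are vertex-disjoint, so lower bounds for the translates add up.

**The point sets.** Set τ = √ε, m = ⌊τ^{−kr/2}⌋ and t = ⌈log(1/τ)⌉. View the symmetric k × k matrices, with the Frobenius norm, as a subspace of ℝ^d. For a tuple G of r unit vectors in ℝ^k, let x(G) be the matrix Σ_{g∈G} gg^T scaled to unit norm. Its norm before scaling lies in [1,r].

Choose 2m tuples of independent uniform unit vectors. The first m give the points a = x(G) of A, and the others give the points b = −x(H) of B. Then

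 ‖ab‖² = 2 + 2x(G)·x(H) = 2 + Θ(Σ_{g∈G, h∈H} (g·h)²). (1)

Call (a,b) *tight* if |g·h| ≤ τ for all g ∈ G and h ∈ H. For a large constant C′, call an ellipsoid centered at the origin *thin* if its volume is at most C′τ^{k/2} and its semi-axes lie in [τ/C′, C′].

**LEMMA 2.** *The tuples can be chosen so that there are Ω(m²τ^{r²}) tight pairs and no thin ellipsoid contains t entire tuples.*

PROOF. Given G, a random unit vector is within τ of the orthogonal complement of G with probability Ω(τ^r). A pair is therefore tight with probability Ω(τ^{r²}).

Write a thin ellipsoid as a linear image of the unit ball, round the entries of the matrix to multiples of τ², and double the result. This gives a family of τ^{−O(1)} ellipsoids of volume O(τ^{k/2}) such that each thin ellipsoid lies in one of them.

An ellipsoid centered at the origin contains the cone over its intersection with the unit sphere. A member of the family thus contains a random tuple with probability O(τ^{kr/2}) = O(1/m). It contains t of our tuples with probability O(1)^t/t! = τ^{ω(1)}. So the second property fails with probability τ^{ω(1)}, and conditioning on it leaves Ω(m²τ^{r²}) tight pairs in expectation. ∎

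Fix an ε-approximate network and, for every tight pair, a path of cost √2+O(ε). Let A_v and B_v be the sets of sources and sinks of those paths that contain the vertex v.

**LEMMA 3.** *For every vertex v, |A_v| < t or |B_v| < t.*

PROOF. Assume both sets are nonempty. All distances from A to B are at least √2, so Lemma 1 gives ‖ab‖ ≤ √2+O(ε) on A_v × B_v. By (1), there is a constant C ≥ 1 such that |g·h| ≤ Cτ for every vector g in a tuple of A_v and every vector h in a tuple of B_v.

Let S be the convex hull of the vectors ±g and the ball of radius τ. By John's theorem, E ⊆ S ⊆ √k E for some ellipsoid E centered at the origin. Every g lies in √k E, and every h lies in CτE°, where E° is the polar of E. The product of the volumes of these two ellipsoids is O(τ^k), so one of them is thin. Lemma 2 completes the proof. ∎

**Proof of Theorem 1.** On the path of a tight pair, let v be the first vertex after the source with |B_v| < t. It exists because the sink qualifies. Its predecessor u has |A_u| < t, either because u is the source or by Lemma 3. Charge the pair to the edge (u,v). Only pairs of A_u × B_v are charged to this edge, so the paths use Ω(m²τ^{r²}/t²) edges.

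Take ⌊n/m⌋ translates and add arbitrary points to reach size n. The network then has Ω(nmτ^{r²}/t²) edges, as claimed. ∎

## 3. OBLIVIOUS SCHEMES

In this section we prove Theorem 2. Scale the grid to have spacing ε. Let X and Y be unit cubes at distance 2 from each other. For real points a ∈ X and b ∈ Y, let π(a,b) be the path between their nearest grid points.

Call (a,b) *good* if the cost of π(a,b) exceeds the distance between its endpoints by at most Cε. The excess is nonnegative and has expectation O(ε). For a large C, Markov's inequality shows that, with probability at least 1/2, the good pairs have measure at least 1/2 in X × Y. Fix such an outcome of the scheme.

By Lemma 1, there is an η = O(ε) such that good pairs whose paths meet satisfy

 ‖ab′‖+‖a′b‖ ≤ ‖ab‖+‖a′b′‖+η. (2)

For a vertex v, let Y_v(a) be the set of b ∈ Y such that (a,b) is good and v ∈ π(a,b). For a parameter s, call v *heavy for a* if vol Y_v(a) ≥ s, and *light for a* otherwise. Let X_v be the set of a ∈ X for which v is heavy. All sets in this section are semialgebraic, and hence measurable.

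**LEMMA 4.** *For every vertex v, vol X_v = O(ε^d s^{−2d/(d−1)}).*

We first derive the theorem from Lemma 4 and then prove the lemma.

**Proof of Theorem 2.** Set m = ⌊cε^{−γ}⌋ and s = 1/(4m). For a small constant c, Lemma 4 gives vol X_v ≤ s for all v.

The good pairs (a,b) whose first vertex is light for a have measure at most s. So do those whose last vertex is heavy for a, since the last vertex depends only on b. Call the remaining good pairs *marked*. They have measure at least 1/3. On the path of each marked pair (a,b), mark the first edge (u,v) such that u is heavy for a and v is light for a.

Draw a_1,…,a_m ∈ X and b_1,…,b_m ∈ Y uniformly and independently. Condition on (a_i,b_j), and suppose it marks (u,v). Another sampled pair can mark the same edge only if a_{i′} ∈ X_u for some i′ ≠ i, or b_{j′} ∈ Y_v(a_i) for some j′ ≠ j. This has probability at most 2ms = 1/2. The expected number of distinct marked edges is therefore at least m²/6.

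The grid has room for ⌊n/m⌋ translates of X ∪ Y that are far enough apart for their good paths to be disjoint. Sample in each translate, round to the grid, and add arbitrary points to reach size n. The expected size is Ω(nm). ∎

**Proof of Lemma 4.** Let U(a) be the set of unit vectors (a−b)/‖ab‖ with b ∈ Y_v(a), and let K(a) be its convex hull. Suppose u ∈ U(a) and u′ ∈ U(a′) come from b and b′. Convexity of the norm gives

 ‖a′b‖ ≥ ‖ab‖ + u·(a′−a) and ‖ab′‖ ≥ ‖a′b′‖ + u′·(a−a′).

Combining these with (2) and taking convex combinations, we obtain

 (w−w′)·(a′−a) ≤ η for all w ∈ K(a), w′ ∈ K(a′). (3)

For a ∈ X_v, the set U(a) has surface measure Ω(s), and hence diameter Ω(s^{1/(d−1)}). For a power of two ρ, let X^ρ consist of those a ∈ X_v with diam U(a) ∈ (ρ/2, ρ]. For a ∈ X^ρ we have two properties.

**(K1)** K(a) lies in the shell 1−ρ²/2 ≤ ‖w‖ ≤ 1, which has volume O(ρ²).

**(K2)** vol K(a) = Ω(V), where V = ρ²s.

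(K1) holds because u·u_0 ≥ 1−ρ²/2 for all u, u_0 ∈ U(a). For (K2), the segments from a point u_0 ∈ U(a) to U(a) fill a volume of

 (1/d)∫_{U(a)} (u−u_0)·u du = (1/(2d))∫_{U(a)} ‖u−u_0‖² du.

Choose u_0, u_1 ∈ U(a) at distance at least ρ/2. Since ‖u−u_0‖²+‖u−u_1‖² ≥ ρ²/8, one of the two gives volume Ω(V).

Let φ(w) = vol{a′ ∈ X : w ∈ K(a′)}. By (K2) and John's theorem, K(a) contains a translate o+E of an origin-centered ellipsoid E of volume Ω(V). Let w ∈ o+E/2, so that w+E/2 ⊆ K(a). If w ∈ K(a′), then (3) implies a′−a ∈ 2ηE°. Hence φ(w) ≤ C″ε^d/V for a constant C″.

Let Z be the set of points of the shell that satisfy this last inequality. We have shown that vol(Z ∩ K(a)) = Ω(V) for all a ∈ X^ρ. By Fubini's theorem,

 V·vol X^ρ = O(∫_Z φ) = O(ρ²ε^d/V).

Thus vol X^ρ = O(ε^d/(ρ²s²)). Summing over the powers of two ρ = Ω(s^{1/(d−1)}) proves the lemma. ∎

## 4. CONSTRUCTION

In this section we prove Theorem 3. We write O\*(f) for a bound of the form f·ε^{−o(1)}. To prove such a bound, it suffices to prove O(f/ε^δ) for every constant δ > 0.

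A *gadget* is a directed acyclic graph with real costs whose *depth*, the largest number of edges on a path, is O\*(1). Its sources are called inputs and its sinks outputs. It *represents* a function F with error η if the distance from each input x to each output y is within η of F(x,y). We use the following properties.

**(P1)** Terms that depend only on x or only on y can be added to the first or last edges, and all costs can be scaled by a positive number. So −x·y and ‖xy‖² are interchangeable, and either point set may be translated.

**(P2)** Gadgets for the blocks of a matrix can be glued at their inputs and outputs. Placing gadgets for F and G in series represents min_p (F(x,p)+G(p,y)), and the errors add.

**(P3)** If all input–output distances lie in [0,C], the costs can be changed to lie in [0,C] without changing these distances.

For (P3), let φ(v) be the least distance from an input to v, except that φ = 0 at the outputs. Add φ(u)−φ(v) to the cost of each edge (u,v), and then cap all costs at C.

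The construction relies on the following lemma, which is proved in Section 5. There are R^{2d} pairs of cells in its statement, but the size is that of only about R^d copies of H.

**LEMMA 5.** *Let R ≤ 1/ε be a positive integer, Γ = {0,…,R−1}^d, and H a gadget of size |H|. For u, v ∈ Γ, each input i and each output j, let x(u,i) ∈ u+[0,1]^d and y(v,j) ∈ v+[0,1]^d. For each edge e, let f_e, g_e : Γ → ℝ be bounded in absolute value by O(1). Suppose that, for all u and v, H with the costs f_e(u)g_e(v) represents −(x(u,i)−u)·(y(v,j)−v) with error η. Then a gadget of size O\*(R^d|H|) represents −x(u,i)·y(v,j) with error η+ε.*

**COROLLARY 1.** *If X, Y ⊂ [0,R]^d have O(1) points in each unit cell and R ≤ 1/ε, then −x·y is represented on X × Y with error ε and size O\*(R^d).*

PROOF. By (P2), and after adding dummy points, assume each set has one point per cell. Let H be a path with one edge for each of the d terms of the inner product. ∎

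The main step is to remove the spacing condition from one of the two sets. We use Lemma 5 at the coarse scales, and route through intermediate grid points at the scales where X branches slowly.

**LEMMA 6.** *Let X, Y ⊂ [0,1)^d. Suppose |X| ≤ ε^{−d/4} and Y has O(1) points in each cube of side √ε. Then −x·y is represented on X × Y with error O\*(ε) and size O\*(ε^{−d/2}).*

PROOF. Fix a large constant L. Let λ be the least perfect square with λ^{2L} ≥ 1/ε, and let Λ = λ^{−L}ℤ^d ∩ [0,1)^d. We have

 ‖xy‖² = min_{p∈Λ} (2‖xp‖²+2‖py‖²) − O(ε).

Corollary 1 handles Λ × Y, so we may assume Y = Λ. Let the cells of level l have side λ^{−l}. Move each point of X to the lower corner of its cell of level 2L. The resulting error is O(ε).

*Choosing a scale.* We first make the branching of X uniform, by the standard pigeonhole argument (see, e.g., [7]). For l = 2L,…,1 in turn, split every current part of X as follows. For each cell of level l−1, count its children that meet the part, and group the cells by the least power of two n_l that is at least this count. The splitting does not change the counts at finer levels.

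We obtain O\*(1) parts and treat each separately. Within a part, every cell of level l−1 has at most n_l nonempty children, and n_1⋯n_{2L} ≤ 4^L|X| = O(λ^{Ld/2}).

Choose k ∈ {0,…,2L} to maximize n_1⋯n_k/λ^{kd/2}. Comparing with the index 0 gives n_1⋯n_k ≥ λ^{kd/2}, and hence k ≤ L. Put M = L−k. Then, for 0 ≤ j ≤ 2L−k,

 n_{k+1}⋯n_{k+j} ≤ λ^{jd/2}, and n_{k+1}⋯n_{2L} = O(λ^{Md/2}). (4)

Scale by R = λ^k, so that the cells of level k become unit cells. The permitted error is now O(λ^{−2M}).

The nonempty descendants of a unit cell form a tree. By repeating subtrees, assume that each node at depth j−1 has exactly n_{k+j} children. Give each empty unit cell a copy of a nonempty one. All the trees now have the same shape.

*The gadget of one cell.* Translate the cell to [0,1)^d. We represent ‖wy‖² for the leaves w of its tree and the points y ∈ λ^{−M}ℤ^d ∩ [0,1)^d. Let θ_j = λ^{−j}. For a node c at depth j ≤ 2M with lower corner w_c, create the vertex set

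 P_c = w_c + (λ^{−M−j/2}ℤ^d ∩ [−2θ_j, 2θ_j]^d).

Join each leaf w to each of the O(1) points p ∈ P_c of its ancestor c at depth 2M, with cost ‖wp‖²/θ_{2M}. For a node c at depth j ≥ 1 with parent c′, join each p ∈ P_c to each p′ ∈ P_{c′}, with cost ‖pp′‖²/(θ_{j−1}−θ_j). The outputs y are vertices of the root.

The denominators along a path sum to 1. By the Cauchy–Schwarz inequality, every path from w to y costs at least ‖wy‖².

For the converse, round w+θ_j(y−w) to P_c at each ancestor c. The rounding error e_j has squared length O(θ_jλ^{−2M}), and there is no error at either end of the path. When the costs are expanded, the terms linear in the e_j telescope to zero. This path thus costs ‖wy‖²+O(λ^{−2M}).

Next we replace each complete bipartite graph from P_c to P_{c′}. Up to (P1), its costs are O(λ^{−2M}) times −u·v, where u and v range over integer boxes of side O(λ^{M−(j−1)/2}). Corollary 1 represents them with size O\*(λ^{(M−(j−1)/2)d}). By (4), the resulting gadget H has size O\*(λ^{Md+d/2}).

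*Combining the cells.* Only the costs of H depend on the unit cell u; its graph does not. By (P1) and (P3), H represents −w·y with costs f_e(u) of absolute value O(1). Apply Lemma 5 with g_e = 1 and undo the scaling. The error is O(ε) and the size is O\*(λ^{Ld+d/2}) = O\*(ε^{−d/2−d/(4L)}). Since L is arbitrary, the lemma follows. ∎

**LEMMA 7.** *Let A′ and B′ lie in a ball of radius O(1), on opposite sides of a hyperplane and at distance Ω(1) from it. Then ‖ab‖ is represented on A′ × B′ with error O\*(ε) and size O\*((|A′|+|B′|)ε^{−d/4}).*

PROOF. If either set has at most ε^{−d/4} points, use the complete bipartite graph. Otherwise, let the hyperplane be x_d = 0, with the origin in the ball. Let ζ range over a grid of spacing √ε in a bounded part of the hyperplane. Let τ range over such a grid in an interval [c,C] with c > 0. Smoothness at the minima gives

 ‖ab‖ = min_ζ (‖aζ‖+‖ζb‖) − O(ε),

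 ‖aζ‖ = min_τ (‖aζ‖²/(2τ)+τ/2) − O(ε).

Regard ζ as a point of ℝ^{d−1}, and let ā consist of the first d−1 coordinates of a. Then

 ‖aζ‖²/(2τ) = −(ā, ‖a‖²)·(ζ/τ, −1/(2τ)) + ‖ζ‖²/(2τ).

This is an inner product of bounded vectors in ℝ^d, plus a term independent of a. The map (ζ,τ) ↦ (ζ/τ, −1/(2τ)) is bi-Lipschitz, so the image of the grid satisfies the spacing condition of Lemma 6.

Split A′ into O(|A′|ε^{d/4}) groups of at most ε^{−d/4} points, and apply Lemma 6 to each group. Join each output (ζ,τ) to a vertex ζ with cost ‖ζ‖²/(2τ)+τ/2. Do the same for B′, reverse its edges, and apply (P2). ∎

**Proof of Theorem 3.** We first make the gadgets undirected. Let D = O\*(1), D ≥ 2, bound the depth in Lemma 7. Suppose A′ and B′ lie in two cubes of diameter 1/(4D) at distance ℓ ∈ [1/4,4].

Add the error bound to the first edges, so that no distance is underestimated. Subdivide edges so that the gadget is layered, with D layers of edges. Subtract ℓ/D from every cost, apply (P3), and add ℓ/D back. Every edge now costs at least ℓ/D.

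Forget the directions. A path between two points of the same cube costs at least ℓ/D, which is at least their distance. A path from a ∈ A′ to b ∈ B′ that uses an edge backward has at least D+2 edges. It therefore costs at least ℓ+2ℓ/D ≥ ‖ab‖.

We combine the scales by a standard argument with nets; compare [12, 13]. Start with N_l = P for a sufficiently small l. Let N_l be a maximal subset of N_{l−1} with pairwise distances at least 2^l. Join each point of N_{l−1}∖N_l to a point of N_l within distance 2^l, at Euclidean cost.

Let r = ⌈log₂(1/ε)⌉+3. Call p ∈ N_{k−r} *active at scale k* if another point of N_{k−r} lies within distance 2^{k+2} of it. Each point belongs to N_{k−r}∖N_{k+3} for at most r+3 values of k. An active point of N_{k+3} can be charged to a nearby point of N_{k−r}∖N_{k+3}, and by packing each point is charged O(1) times per scale. So there are O(nr) active points over all scales.

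At scale k, take 2^k as the unit of length and partition space into cubes of diameter 1/(4D). For each pair of cubes at distance in [1/4,4], add the undirected gadget on their active points. Each cube is in O(D^d) pairs, so the total size is O\*(nε^{−d/4}). By the triangle inequality, no distance is underestimated.

Suppose 2^k ≤ ‖ab‖ < 2^{k+1}. The net edges lead from a and b to points a′, b′ ∈ N_{k−r}, each at cost at most ε2^{k−2}. These points are active at scale k and share a gadget. The stretch is thus 1+O\*(ε). Replacing ε by a suitable ε^{1+o(1)} proves the theorem. ∎

## 5. SHARING A GADGET

In this section we prove Lemma 5. We describe a nondeterministic machine that pays a cost at each step. Its states are the vertices of the gadget, and its steps are the edges. A step may depend on the current state in an arbitrary way, so the machine can evaluate any function of its state for free.

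The machine needs both u and v, but has room for little more than one of them. It stores linear combinations of their digits and guesses the missing information when needed. The costs make wrong guesses unprofitable.

**Digits.** Fix a large constant L. Let q = ⌈R^{1/L}⌉ and Q = {0,…,q−1}^d. Let T, fixed below, bound the number of steps. Set K = ⌈C√T⌉ for a large constant C, and s_l = (Kq)^{L−l}.

Every u ∈ Γ has a unique expression Σ_{l=1}^L (Kα_l+c_l)s_l with α_l ∈ Q and c_l ∈ {0,…,K−1}^d. Partition the inputs, and likewise the outputs, by (c_1,…,c_L). By (P1) and (P2), it suffices to treat each of the K^{2dL} pairs of parts separately, translated so that all c_l are zero.

Let x = x(u,i) and y = y(v,j), where u has digits α_l and v has digits β_l. Put x_l = x − Σ_{k≤l} Ks_kα_k, and define y_l similarly. Then x_l, y_l ∈ [0,s_l]^d, and for every l,

 −x·y = Σ_{k≤l} I_k − x_l·y_l, (5)

where I_k = −K²s_k² α_k·β_k − Ks_k(β_k·x_k + α_k·y_k).

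**Information stored in a state.** Let κ = L², h = ⌈q^{d/κ}⌉, m = κh, and Z = {0,…,q(T+1)}^d. Let p be the least prime with p > m and p^{κ+1} ≥ |Z|. Identify Z with a subset of 𝔽_p^{κ+1} by any injection. A state consists of:

- registers z_1,…,z_{L+1} ∈ 𝔽_p^{κ+1} and counters τ_1,…,τ_L ∈ {0,…,T};
- a vertex or edge of H, and two scratch digits in Q;
- an accumulator in 𝔽_p, the number of steps taken, and the control variables of the procedures below.

Two operations access the digits. Each guesses β ∈ Q, computes the integer vector α = z_l−τ_lβ, and returns (α,β). The step exists only if z_l ∈ Z and α ∈ Q.

- READ(l) pays K²s_l²‖β‖²/2, adds β to z_l over the integers, and increments τ_l.
- CLOSE(l) pays −K²s_l²(α·β+τ_l‖β‖²/2).

**Auxiliary procedures.** Number the elements of Q. Let enc(α) ∈ 𝔽_p^{κ+1} consist of a 1 followed by the κ base-h digits of the number of α. By interpolation and homogenization, every φ : Q → 𝔽_p has a homogeneous polynomial φ̂ of degree m with φ̂(enc(α)) = φ(α).

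For any z, the coefficient of t^m in φ̂(z+t·enc(α)) is φ(α). Taking the m-th finite difference gives

 Σ_{t=0}^m σ_t φ̂(z+t·enc(α)) = φ(α), where σ_t = (−1)^{m−t}/(t!(m−t)!). (6)

Since z is arbitrary, it can be a register that is already in use.

A *table of order l* is an 𝔽_p-valued function of α_1,…,α_l and of a *context*. The context consists of the scratch digits, the position in H, and z_{l+2},…,z_{L+1}. Tables are zero wherever we leave them undefined.

The procedure ADD(l,φ) adds the value of such a table to the accumulator. For l = 0 this takes one step. For l ≥ 1, let φ̂ be the polynomial extension of φ in the argument α_l. For t = 0,…,m, the procedure does the following.

1. Call READ(l), and add t·enc(α) to z_{l+1} over 𝔽_p.
2. Call ADD(l−1, σ_tφ̂), where the extended argument is z_{l+1}, now part of the context.
3. Call READ(l), and subtract t·enc(α) from z_{l+1}.

Items 1 and 3 are single steps and leave the scratch digits unchanged. Tables of β_1,…,β_l are handled in the same way, using the returned β. Note that ADD(l,·) changes no register after z_{l+1}.

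The procedure PAY(l, Wfg) pays approximately Wfg. Here W > 0, and f and g take values in [−1,1]. Besides the context, f depends on α_1,…,α_l and g depends on β_1,…,β_l.

Let μ = ⌈log²(1/ε)⌉. Up to an error of 2^{−μ}, write f = −f_0+Σ_{k=1}^μ 2^{−k}f_k with bits f_k, and similarly for g. For each pair (k,k′), the procedure looks up f_k and g_{k′} by ADD, clearing the accumulator each time. If both answers are 1, it pays W times the product of their coefficients. Whatever the answers are, these payments total at most 4W in absolute value.

**The program.** From the input (u,i), the machine starts at the vertex i of H, with z_l = α_l for l ≤ L, z_{L+1} = 0, and all counters zero. It runs in three phases.

1. For l = 1,…,L: call READ(l), keep the result (α,β) as the scratch digits, and call PAY(l−1, −Ks_l β·x_l). Here x_l is regarded as a function of α_1,…,α_{l−1}. The remaining digits of u are taken to be α, z_{l+1},…,z_L.
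2. Follow any path of H to an output j, calling PAY(L, f_e(u)g_e(v)) for each edge e.
3. For l = L,…,1: call CLOSE(l), keep the result (α,β) as the scratch digits, call PAY(l−1, −Ks_l α·y_l), and then set z_l = β. Here y_l is regarded as a function of β_1,…,β_{l−1}. The remaining digits of v are taken to be β, z_{l+1},…,z_L.

In phases 1 and 3, one of the two factors of PAY is 1, and W = ds_{l−1}s_l. In phase 2, W = O(1). The run ends at the output (v,j) whose digits are z_1,…,z_L, if this output exists.

**Size.** A call to ADD takes O(m^L) steps, and there are O\*(1) calls from PAY. We can therefore take h ≤ T = O\*(h^L) = O\*(R^{d/L²}). Every W is ε^{−O(1)}, so all rounding errors together are less than ε.

By Bertrand's postulate, p^{κ+1} = O(m^{κ+1}+|Z|) = O(q^dT^d). Each step makes at most one guess or chooses one edge of H. Over all pairs of parts, the number of edges is thus

 O(q^{dL}·q^{O(d)}·T^{O(dL)}·|H|) = O\*(R^{d+O(d²/L)}|H|).

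The step count makes the graph acyclic, with depth O(T). Since L is arbitrary and R ≤ 1/ε, the size and depth are as claimed.

**Costs of runs.** Fix a run from (u,i) to (v,j). The following hold regardless of the guesses, because iteration l of phases 1 and 3 changes only z_1,…,z_l.

**(R1)** Iteration l of phase 1 begins with the first call to READ(l). At that moment z_l,…,z_L hold α_l,…,α_L.

**(R2)** The guess of CLOSE(l) is the digit β_l of v. At that moment z_{l+1},…,z_L hold β_{l+1},…,β_L.

Call level l *honest* if every READ(l) guesses β_l.

**LEMMA 8.** *Suppose the levels 1,…,l−1 are honest, where 1 ≤ l ≤ L+1.*

*(i) Every call ADD(l−1,φ) adds the correct value and restores z_l.*

*(ii) If l ≤ L, then at every READ(l) and at CLOSE(l), z_l equals α_l plus the sum of the earlier guesses of level l.*

PROOF. Before CLOSE(l), the register z_l is changed only by READ(l) and by ADD(l−1,·). The latter never calls READ(l). So (i) implies (ii).

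We prove (i) by induction. It is trivial for l = 1. For l > 1, (ii) for the honest level l−1 shows that every READ(l−1) returns (α_{l−1},β_{l−1}). Hence item 3 of ADD undoes item 1. The recursive calls are correct by induction and do not change z_l. By (6), their values sum to the value of φ. ∎

The *cost of level l* consists of the payments of all READ(l), of CLOSE(l), and of the two calls to PAY in iteration l. The READ operations inside a call to PAY are counted at their own levels.

Suppose the levels before l are honest, and let the guesses of READ(l) be β_l+e_1, β_l+e_2, …. By Lemma 8, CLOSE(l) returns α = α_l+Σe_t. By Lemma 8, (R1) and (R2), both calls to PAY use the true x_l and y_l. Up to rounding, the cost of level l is therefore

 I_l + K²s_l² Σ‖e_t‖²/2 − Ks_l e_1·x_l − Ks_l (Σe_t)·y_l. (7)

*Honest runs.* If all levels are honest, (7) equals I_l for every l, and phase 2 pays the correct costs. The run costs ΣI_l plus the cost of its path in H, up to ε. Every path of H from i to j gives such a run. By (5) with l = L, the cheapest honest run is within η+ε of −x·y.

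*Other runs.* Let l be the first level that is not honest. Some e_t is a nonzero integer vector. Since K ≥ 8√d, the quantity (7) is at least

 I_l + s_l² Σ(K²‖e_t‖²/2 − 2√d K‖e_t‖) ≥ I_l + K²s_l²/4.

The later levels and phase 2 may use corrupted data, but they cannot gain much. Every READ has nonnegative cost. For k > l we have Kqs_k ≤ s_l, so CLOSE(k) costs at least −O(T)s_l². Each of the at most T remaining calls to PAY has W = O(s_l²). The run thus costs at least

 Σ_{k≤l} I_k + (K²/4 − O(T))s_l² − ε.

For a large enough C this is at least Σ_{k≤l} I_k. That sum is at least −x·y by (5), because x_l·y_l ≥ 0. This completes the proof of Lemma 5. ∎

## 6. CONCLUSION

In this paper, we bounded the size of the networks that reduce ε-approximate Euclidean matching to minimum-cost flow. For large d, the exponent of 1/ε is about d/2 when all vertices are points of ℝ^d, and at least about d/3 for oblivious schemes such as the quad-tree distance of [15]. For arbitrary networks we placed it between d/16 − O(√d) and d/4. Two questions remain.

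- What is the correct exponent for arbitrary networks?
- Must arbitrary networks in the plane have size n/ε^{Ω(1)}?

## REFERENCES

[1] P. K. Agarwal, H.-C. Chang, S. Raghvendra, and A. Xiao. Deterministic, near-linear ε-approximation algorithm for geometric bipartite matching. *STOC*, 2022.

[2] A. Andoni and H. Zhang. Sub-quadratic (1+ε)-approximate Euclidean spanners, with applications. *FOCS*, 2023.

[3] S. Arya, G. D. da Fonseca, and D. M. Mount. Polytope approximation and the Mahler volume. *SODA*, 2012.

[4] D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.

[5] S. Bhore and C. D. Tóth. Euclidean Steiner spanners: light and sparse. arXiv:2206.09648, 2022.

[6] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.

[7] J. Bourgain. The discretized sum-product and projection theorems. *J. Anal. Math.*, 112, 2010.

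[8] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

[9] J. Cook and I. Mertz. Tree evaluation is in space O(log n · log log n). *STOC*, 2024.

[10] J. Erickson. New lower bounds for halfspace emptiness. *FOCS*, 1996.

[11] R. Jayaram, S. Patel, C. Stein, E. Waingarten, and T. Zhang. Near-optimal directed Euclidean spanners in high dimensions. *STOC*, 2026.

[12] R. Krauthgamer and N. Petruschka. Towards lower bounds for geometric spanners in high dimension. arXiv:2608.08706, 2026.

[13] H. Le and S. Solomon. Truly optimal Euclidean spanners. *FOCS*, 2019.

[14] E. I. Nechiporuk. On a Boolean matrix. *Problemy Kibernetiki*, 21, 1969.

[15] R. Sharathkumar and P. K. Agarwal. A near-linear time ε-approximation algorithm for geometric bipartite matching. *STOC*, 2012.
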